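\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\suc}{Succ}
\DeclareMathOperator{\pre}{Pre}
\newcommand{\meets}{\text{ meets }}
\newcommand{\smatch}{\bowtie_{\mathsf{S}}}

\begin{document}

\title[Opacity preservation: A saturated set approach]{Opacity-preserving (bi)simulation relations: A saturated set approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the main results of Zhang, Yin, and Zamani on opacity of nondeterministic transition systems (NTSs). For two NTSs with common input and output sets, their initial-state opacity-preserving simulation relation carries initial-state opacity from the first system to the second, and their infinite-step opacity-preserving bisimulation relation preserves initial-state, current-state, $K$-step, and infinite-step opacity in both directions. Our proof copies no runs between the systems. It writes opacity as a condition on which sets contain an initial state, and applies one closure property to those sets. The systems may be infinite and may block. For equivalence relations that respect outputs and secret states, we also derive both of their quotient theorems from a single identity.
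\end{abstract}

\maketitle

\section{Introduction}

Opacity is a confidentiality property which originated in the study of security protocols \cite{Maz04} and was later formulated for transition systems \cite{BKMR08}. An intruder knows the model of a system and watches its external behavior. The system is opaque if this never makes the intruder certain that it was in a secret state at an instant of interest. Different choices of instants give initial-state \cite{SH13}, current-state \cite{SH07}, $K$-step \cite{SH11}, and infinite-step \cite{SH12} opacity; see \cite{Yin26} for a recent overview.

To verify opacity of a large or infinite nondeterministic transition system (NTS), one would like to replace it by a small one. Zhang, Yin, and Zamani \cite{ZYZ18} introduced initial-state opacity-preserving (InitSOP) and infinite-step opacity-preserving (InfSOP) relations for this purpose. Their main results, which form Section~3 of their paper, are the following.\footnote{All statement numbers and comments concerning \cite{ZYZ18} refer to the arXiv version of February 2018. Its Sections 4 and 5, on the comparison of opacity notions and on two-way observers, contain separate results which we neither use nor reprove.} Here $\Sigma_1$ and $\Sigma_2$ have common input and output sets.
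\begin{enumerate}
\item An InitSOP simulation relation from $\Sigma_1$ to $\Sigma_2$ carries initial-state opacity from $\Sigma_1$ to $\Sigma_2$, and an InitSOP bisimulation relation carries it both ways \cite[Theorems 3.7 and 3.14]{ZYZ18}.
\item An InfSOP bisimulation relation carries infinite-step, current-state, and $K$-step opacity both ways \cite[Theorem 3.18 and Corollary 3.19]{ZYZ18}.
\item For an equivalence relation that respects outputs and secret states, the quotient relation is an InitSOP (resp. InfSOP) bisimulation relation exactly when equivalent states can match each other's transitions \cite[Theorems 3.15 and 3.22]{ZYZ18}.
\end{enumerate}

The proofs in \cite{ZYZ18} first add a sink state so that no run blocks. They then copy a secret run from one system to the other, apply opacity there, and copy the resulting non-secret run back. This is done once for initial-state opacity and again for infinite-step opacity, and the other two notions are treated by analogy. The quotient theorems are checked clause by clause, with nine clauses in each direction in the InfSOP case. Runs are also transferred in later work on approximate opacity \cite{YZ19} and on modular automata \cite{ML20}, whose settings we do not cover. Another possible route is to record secrecy in the traces, as in \cite{WBLO21}, and quote the fact that bisimilar systems have the same traces \cite[Chapter 7]{BK08}. That route moves the copying of runs into the quoted fact, which must still be adapted to blocking runs and to the one-sided hypothesis in (1).

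In this paper, we prove (1)--(3) directly from the definitions, with no additional assumption. Intuitively, we regard $\Sigma_1$ and $\Sigma_2$ as one transition graph with two sets of initial states. Each requirement made by opacity then has the form ``if the initial set meets $W$, then it meets $W'$'', with the \emph{same} sets $W$ and $W'$ for both systems. Call a set saturated if it separates no related pair of states. If the relation respects secrecy, then $W$ and $W'$ are saturated, and the two initial sets meet the same saturated sets. Hence the two systems satisfy the same requirements. This settles both directions and all four notions at once. The only induction is on the depth of one formula for $W$ and $W'$, and blocking is one term of that formula. Dispensing with the sink state also closes a small gap, since adding it can destroy $K$-step opacity (Example~\ref{ex:block}).

The tools are classical. Our lemma is an instance of the easy half of the Hennessy--Milner theorem \cite{HM85}, and closure of saturated sets under predecessors is the usual description of bisimulation for hybrid systems \cite{AHLP00}. Backward state sets are used to verify initial-state opacity in \cite{WL13}. The requirement that related states agree on secrecy is part of the opaque observation equivalence of \cite{ML20}; see also \cite{NLH18} for bisimulations with state labels. Our quotient argument is the familiar one from coalgebra \cite{Rut00}. The contribution here is the reduction of (1)--(3) to these elementary facts, each of which is proved below in the form we need.

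Section~\ref{sec:pre} fixes the notation for systems and relations. Section~\ref{sec:main} contains the proofs. Section~\ref{sec:ex} illustrates two points of the argument, and Section~\ref{sec:conc} gives closing comments.

\section{Preliminaries}\label{sec:pre}

Our conventions are as follows:
\begin{itemize}
\item $[a,b]$: the integers $j$ with $a\le j\le b$;
\item $U^*$: the finite strings over $U$, including the empty one;
\item ``$A$ meets $B$'': the condition $A\cap B\ne\emptyset$.
\end{itemize}

\begin{definition}[NTS]
An NTS is a tuple $\Sigma=(X,X_0,S,U,\to,Y,h)$ with state set $X$, initial states $X_0\subseteq X$, secret states $S\subseteq X$, input set $U$, transition relation ${\to}\subseteq X\times U\times X$, output set $Y$, and output map $h:X\to Y$. Any of these sets may be infinite.
\end{definition}

For $u\in U$, $x\in X$, and $A\subseteq X$, put
\[
\suc_u(x)=\{x'\mid x\xrightarrow{u}x'\},\qquad
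\pre_u(A)=\{x\mid \suc_u(x)\meets A\}.
\]
A \emph{path} over $\alpha=u_1\dots u_n\in U^*$ is a sequence of states $x_0\dots x_k$ with $0\le k\le n$ and $x_{j-1}\xrightarrow{u_j}x_j$ for $j\in[1,k]$. Its output sequence is $h(x_0)\dots h(x_k)$. It is \emph{maximal} if $k=n$, or if $k<n$ and $\suc_{u_{k+1}}(x_k)=\emptyset$. It is a \emph{run} if $x_0\in X_0$.

Whenever two NTSs $\Sigma_m=(X_m,X_{m,0},S_m,U,\to_m,Y,h_m)$, $m=1,2$, are compared, they share $U$ and $Y$. We make $X_1$ and $X_2$ disjoint by taking copies, and let $X$, $S$, $\to$, and $h$ be the unions of the corresponding components. Paths, $\suc_u$, and $\pre_u$ then refer to this union. A path that starts in $X_m$ stays in $X_m$, so the runs of $\Sigma_m$ are the paths that start in $X_{m,0}$.

Given a relation $R\subseteq X_1\times X_2$ and sets $A_m\subseteq X_m$, we write
\begin{itemize}
\item $A_1\rhd A_2$ if every state of $A_1$ is related to some state of $A_2$;
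\item $A_1\lhd A_2$ if every state of $A_2$ is related to some state of $A_1$;
\item $A_1\bowtie A_2$ if both hold (the Egli--Milner lifting of $R$);
\item $A_1\smatch A_2$ if $(A_1\cap S)\bowtie(A_2\cap S)$ and $(A_1\setminus S)\bowtie(A_2\setminus S)$.
\end{itemize}

\begin{definition}[local bisimulation]
We call $R$ a local bisimulation if $h(x_1)=h(x_2)$ for all $(x_1,x_2)\in R$, and $\suc_u(x_1)\bowtie\suc_u(x_2)$ for all $(x_1,x_2)\in R$ and $u\in U$.
\end{definition}

This is ordinary bisimulation, with equal inputs and with no condition on initial states.

\begin{definition}[saturated set]
A set $W\subseteq X$ is saturated for $R$ if $x_1\in W\Leftrightarrow x_2\in W$ for all $(x_1,x_2)\in R$.
\end{definition}

The set $X$ is saturated, and so are complements and intersections of saturated sets. A saturated set $W$ contains every state related to one of its members. Hence
\begin{equation}\label{eq:meet}
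A_1\rhd A_2\ \text{ and }\ A_1\meets W\quad\Longrightarrow\quad A_2\meets W,
\end{equation}
and symmetrically for $\lhd$. In particular, \emph{if $A_1\bowtie A_2$, then $A_1$ and $A_2$ meet the same saturated sets.}

\section{Opacity-Preserving (Bi)simulation Relations}\label{sec:main}

\subsection{Concepts of opacity}

A \emph{query} is a triple $q=(u_1\dots u_n,\,y_0\dots y_k,\,i)$ of an input sequence, an output sequence, and an instant, where $0\le i\le k\le n$. A path \emph{fits} $q$ if it is maximal over $u_1\dots u_n$ and has output sequence $y_0\dots y_k$.

\begin{definition}[opacity]\label{def:opacity}
An NTS is opaque at $q$ if, whenever some run $x_0\dots x_k$ fitting $q$ has $x_i\in S$, some run $x_0'\dots x_k'$ fitting $q$ has $x_i'\notin S$. The NTS is
\begin{enumerate}
\item initial-state opaque if it is opaque at all queries with $i=0$;
\item current-state opaque if it is opaque at all queries with $i=k=n$;
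\item $K$-step opaque, for a positive integer $K$, if it is opaque at all queries with $k=n$ and $i\ge n-K$;
\item infinite-step opaque if it is opaque at all queries.
\end{enumerate}
\end{definition}

These are Definitions 3.1--3.4 of \cite{ZYZ18}, with runs grouped by their output sequences. In (2) and (3), maximality is automatic because $k=n$.

Now take two NTSs as in Section~\ref{sec:pre}. For $T\subseteq X$, let
\[
W_q(T)=\{x_0\in X\mid \text{some path $x_0\dots x_k$ fitting $q$ has $x_i\in T$}\}.
\]
By definition, $\Sigma_m$ is opaque at $q$ if and only if
\begin{equation}\label{eq:opacity}
X_{m,0}\meets W_q(S)\quad\Longrightarrow\quad X_{m,0}\meets W_q(X\setminus S).
\end{equation}

\begin{lemma}\label{lem:sat}
If $R$ is a local bisimulation and $T$ is saturated, then $W_q(T)$ is saturated for every query $q$.
\end{lemma}

\begin{proof}
Related states have equal outputs, so each set $h^{-1}(y)$ is saturated. Their sets of $u$-successors meet the same saturated sets, so $\pre_u$ maps saturated sets to saturated sets.

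Put $A_i=h^{-1}(y_i)\cap T$, and $A_j=h^{-1}(y_j)$ for $j\ne i$. Put $D=X$ if $k=n$, and $D=X\setminus\pre_{u_{k+1}}(X)$ otherwise. All these sets are saturated, and a path $x_0\dots x_k$ is maximal exactly when $x_k\in D$. Therefore
\begin{equation}\label{eq:W}
W_q(T)=A_0\cap\pre_{u_1}\bigl(A_1\cap\cdots\cap\pre_{u_k}(A_k\cap D)\cdots\bigr),
\end{equation}
read as $A_0\cap D$ when $k=0$. Every operation in \eqref{eq:W} preserves saturation.
\end{proof}

\subsection{Initial-state opacity-preserving (bi)simulation relation}

In our notation, Definitions 3.6 and 3.12 of \cite{ZYZ18} read as follows.

\begin{definition}[InitSOP relations]
A local bisimulation $R$ is an InitSOP simulation relation from $\Sigma_1$ to $\Sigma_2$ if
\[
(X_{1,0}\cap S)\lhd(X_{2,0}\cap S)\quad\text{and}\quad (X_{1,0}\setminus S)\rhd(X_{2,0}\setminus S).
\]
It is an InitSOP bisimulation relation between $\Sigma_1$ and $\Sigma_2$ if $X_{1,0}\smatch X_{2,0}$.
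\end{definition}

\begin{theorem}[{\cite[Theorems 3.7 and 3.14]{ZYZ18}}]\label{thm:init}
Let $R$ be an InitSOP simulation relation from $\Sigma_1$ to $\Sigma_2$. Then initial-state opacity of $\Sigma_1$ implies that of $\Sigma_2$. If $R$ is an InitSOP bisimulation relation, the converse holds as well.
\end{theorem}

\begin{proof}
Let $q$ be a query with $i=0$. The set $W=W_q(X)$ is saturated by Lemma~\ref{lem:sat}, and $W_q(T)=T\cap W$ for every $T$. If $\Sigma_1$ is opaque at $q$, then
\begin{align*}
X_{2,0}\cap S\meets W
&\ \Longrightarrow\ X_{1,0}\cap S\meets W &&\text{by \eqref{eq:meet} for $\lhd$,}\\
&\ \Longrightarrow\ X_{1,0}\setminus S\meets W &&\text{by \eqref{eq:opacity} for $m=1$,}\\
&\ \Longrightarrow\ X_{2,0}\setminus S\meets W &&\text{by \eqref{eq:meet}.}
\end{align*}
This is \eqref{eq:opacity} for $m=2$. For the last assertion, apply the first to $R^{-1}$, which is then an InitSOP simulation relation from $\Sigma_2$ to $\Sigma_1$.
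\end{proof}

\subsection{Infinite-step opacity-preserving bisimulation relation}

The next definition is Definition 3.17 of \cite{ZYZ18}. Each occurrence of $\smatch$ stands for four of its nine clauses.

\begin{definition}[InfSOP bisimulation relation]
A relation $R$ is an InfSOP bisimulation relation between $\Sigma_1$ and $\Sigma_2$ if
\begin{enumerate}
\item $X_{1,0}\smatch X_{2,0}$;
\item $h(x_1)=h(x_2)$ for all $(x_1,x_2)\in R$;
\item $\suc_u(x_1)\smatch\suc_u(x_2)$ for all $(x_1,x_2)\in R$ and $u\in U$.
\end{enumerate}
\end{definition}

\begin{theorem}[{cf. \cite[Theorem 3.18 and Corollary 3.19]{ZYZ18}}]\label{thm:inf}
Let $R$ be an InfSOP bisimulation relation between $\Sigma_1$ and $\Sigma_2$. Then the two systems are opaque at the same queries. In particular, $\Sigma_1$ is infinite-step (resp. initial-state, current-state, $K$-step) opaque if and only if $\Sigma_2$ is.
\end{theorem}

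\begin{proof}
Obtain $R'$ from $R$ by deleting every pair that consists of one secret and one non-secret state. The condition $A_1\smatch A_2$ for $R$ says precisely that $A_1\bowtie A_2$ for $R'$. So $R'$ is a local bisimulation for which $S$ is saturated and $X_{1,0}\bowtie X_{2,0}$. By Lemma~\ref{lem:sat}, $W_q(S)$ and $W_q(X\setminus S)$ are saturated for $R'$. Since $X_{1,0}$ and $X_{2,0}$ meet the same saturated sets, \eqref{eq:opacity} holds for $m=1$ if and only if it holds for $m=2$.
\end{proof}

\subsection{Opacity-preserving quotient relations}

Let $\Sigma=(X,X_0,S,U,\to,Y,h)$ be a single NTS, and let $\sim$ be an equivalence relation on $X$ such that $h$ is constant on each class. Write $\pi(x)$ for the class of $x$.

\begin{definition}[quotient system {\cite{Tab09,ZYZ18}}]
The NTS $\Sigma_\sim$ has states $\pi(X)$, initial states $\pi(X_0)$, secret states $\pi(S)$, inputs $U$, outputs $Y$, and output map $\pi(x)\mapsto h(x)$. Its transitions are the triples $(\pi(x),u,\pi(z))$ with $x\xrightarrow{u}z$ in $\Sigma$. The quotient relation is $Q=\{(x,\pi(x))\mid x\in X\}$.
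\end{definition}

In the next theorem, (a)$\Leftrightarrow$(b) is \cite[Theorem 3.15]{ZYZ18}, and (c)$\Leftrightarrow$(d) is \cite[Theorem 3.22]{ZYZ18}.

\begin{theorem}\label{thm:quot}
Suppose that $h$ is constant on each class of $\sim$ and that $S$ is a union of classes. Then the following are equivalent:
\begin{enumerate}
\item[(a)] whenever $x\sim x'$ and $x\xrightarrow{u}z$, there is $z'\sim z$ with $x'\xrightarrow{u}z'$;
\item[(b)] $Q$ is an InitSOP bisimulation relation between $\Sigma$ and $\Sigma_\sim$;
\item[(c)] $Q$ is an InfSOP bisimulation relation between $\Sigma$ and $\Sigma_\sim$;
\item[(d)] $\sim$ is an InfSOP bisimulation relation between $\Sigma$ and itself.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $Q$ and $\sim$ relate only states that agree on output and on secrecy. So the output conditions hold, and $\smatch$ coincides with $\bowtie$. Moreover, $A\bowtie B$ means $\pi(A)=B$ for $Q$, and it means $\pi(A)=\pi(B)$ for $\sim$. So the conditions on initial states hold too, and only those on transitions remain.

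Put $F_u(x)=\pi(\suc_u(x))$. Statement (d) says that each $F_u$ is constant on classes, and so does (a), since $\sim$ is symmetric. Statements (b) and (c) both say that $F_u(x)=\suc_u(\pi(x))$ for all $x$ and $u$. By the definition of $\Sigma_\sim$,
\[
\suc_u(\pi(x))=\bigcup_{x'\sim x}F_u(x').
\]
The sets in a family all equal its union if and only if they equal one another. Hence the four statements are equivalent.
\end{proof}

When the hypotheses of Theorem~\ref{thm:quot} and condition (a) hold, Theorem~\ref{thm:inf} allows each of the four notions of opacity to be verified on $\Sigma_\sim$ in place of $\Sigma$.

\section{Examples}\label{sec:ex}

Both examples have states $\{s,p\}$, both initial, secret set $\{s\}$, a single input $u$, and a single output $y$. The first shows why pairs are deleted in the proof of Theorem~\ref{thm:inf}.

\begin{example}
Let all four possible transitions be present. The full relation $R$ between two copies of this NTS is an InfSOP bisimulation relation. It relates $s$ to $p$, so $S$ is not saturated for $R$. The relation $R'$ is the identity between the two copies, and $S$ is saturated for $R'$.
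\end{example}

The second example concerns blocking. In \cite{ZYZ18}, a system that can block is replaced by an augmented system, in which each missing transition leads to a non-secret sink state $\phi$ with a new output $\phi$. It is asserted there, after Definition 3.4, that this changes none of the four notions of opacity. For $K$-step opacity the assertion fails.

\begin{example}\label{ex:block}
Let $p\xrightarrow{u}p$ be the only transition. The only run that visits $s$ is the one-state run $s$. It has $k=n$ only over the empty input sequence, where the run $p$ gives the same output. So the system is $K$-step opaque for every $K$. In the augmented system, $s\phi$ is the only run over $u$ with output sequence $y\phi$. So the augmented system is not $K$-step opaque for any $K\ge1$.
\end{example}

\begin{remark}
The preservation result is unaffected, since Theorem~\ref{thm:inf} does not use augmentation. The theorem also covers $K$-step opacity of the augmented systems. Indeed, their runs with $n$ transitions over $u_1\dots u_n$ are the original maximal runs padded with $\phi$. Thus an augmented system is $K$-step opaque exactly when the original one is opaque at all queries with $i\ge n-K$, including those with $k<n$.
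\end{remark}

\section{Conclusion}\label{sec:conc}

We reproved the preservation and quotient theorems of \cite{ZYZ18} under their original hypotheses, for NTSs that may be infinite and may block. Preservation rests on the observation \eqref{eq:meet}, applied first to successor sets and then to initial sets. The four notions of opacity need no separate treatment under an InfSOP bisimulation relation, because it preserves opacity at each query. The two quotient theorems are a single statement: the set of successor classes of a state depends only on its class.

\end{document}
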